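# A Distribution-Free Runtime Analysis of Evolutionary Neural Architecture Search under Resource Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) is used to find accurate networks of limited size. Its known runtime guarantees concern single benchmarks with a closed-form fitness and no size limit, on which local and global mutation perform alike. This work analyzes the (1+1)-ENAS algorithm on arbitrary data distributions under resource budgets. Suppose that the blocks of a network act on $n$ disjoint input regions of bounded capacity, as on the UNIFORM benchmark. We prove that global mutation finds an exactly optimal architecture within the budget in $O(n)$ expected generations, with a constant that does not depend on the data. A mutation operator has this property if and only if its number of operations is unbounded. In particular, local mutation can fail forever on UNIFORM itself once neurons are budgeted. For overlapping regions, we characterize the bounded-degree overlap structures on which local optima are always nearly optimal, and show that global mutation is a linear-time approximation scheme on them.

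## 1 Introduction

Neural architecture search replaces the hand design of deep networks by an optimization process. Evolutionary neural architecture search (ENAS) carries out this process by mutation and selection, and has produced image classifiers that surpass hand-designed ones [Real et al., 2019]. Accuracy is rarely the only concern. The architecture must also respect limits on parameters, memory or computation [Elsken et al., 2019].

Runtime analysis asks how many fitness evaluations such a search needs. Following work on the evolution of weights [Fischer et al., 2023], Lv et al. [2024] introduced the binary classification problem UNIFORM and derived its fitness function in closed form. They proved that the (1+1)-ENAS algorithm solves it in $\Theta(n)$ expected generations with either local or global mutation. Lv et al. [2025] treated a multiclass benchmark. They again found nearly equal runtimes for two mutation operators, and suggested using the simpler one.

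Two obstacles separate these results from a general explanation of ENAS. First, each analysis needs an explicit fitness function, and hence one particular data distribution. Second, blocks are free, so every sufficiently large architecture is optimal. Under a budget, an improvement in one place must be paid for in another, and local optima appear. It is therefore natural to ask whether ENAS is efficient under a budget *whatever the data are*, and whether local and global mutation remain equivalent.

The closest techniques come from combinatorial optimization. Decompositions into short exchanges underlie $n$-fold integer programming [De Loera et al., 2008]. Our exchange lemma is the Steinitz argument of Eisenbrand and Weismantel [2018] and Eisenbrand et al. [2018]. For evolutionary algorithms, exchange arguments usually leave a factor logarithmic in the weights [Neumann and Wegener, 2007], which here would depend on the data. Such factors have been removed by weight reduction at a polynomial price [Reichel and Skutella, 2009], for linear functions under a cardinality constraint [Neumann et al., 2021], and by integer programming algorithms that read the coefficients [Koutecký et al., 2018]. Our main technical step removes the factor at only a constant price. Our approximation result adapts the separator analysis of geometric local search [Mustafa and Ray, 2010; Chan and Har-Peled, 2012].

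This paper makes three contributions.

- We define separable classification problems, which include UNIFORM and place no restriction on the data distribution. Under any budget with bounded integer costs, their solution space splits into $O(n)$ fitness levels, each of which can be left by a move of constant length (Lemma 3).
- We prove that global mutation solves all these problems exactly in $O(n)$ expected generations, and that no bounded mutation operator does (Theorems 3 and 4). Local mutation solves them all when there is no budget, but fails on UNIFORM when there is one (Theorems 1 and 2). Guarantees for finite training sets and for Pareto fronts follow.
- For overlapping regions, we prove that global mutation comes within any fixed $\varepsilon$ of the best accuracy in linear time if the overlap graphs are weighted hyperfinite. Otherwise there are bad local optima of unbounded radius (Theorems 5 and 6).

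## 2 Preliminaries

This section describes the architectures, their costs, and the algorithm. We write $\mathbb N=\{0,1,\dots\}$ and $[i..j]=\{i,\dots,j\}$. Inequalities between vectors are componentwise.

### 2.1 Neural Architecture

Networks are built from $d\ge2$ types of blocks. An *architecture* is a vector $x\in\mathbb N^d$ of block counts. In [Lv et al., 2024], $x=(n_A,n_B,n_C)$. An A-type block is one threshold neuron, a B-type block is the AND of two, and a C-type block is the AND of three. The network outputs the OR of its blocks. Our upper bounds allow arbitrary blocks.

There are $k\ge1$ resources. A block of type $i$ has cost $c_i\in[0..W]^k$, where $W\ge1$, and we put $c(x)=\sum_i x_ic_i$ for $x\in\mathbb Z^d$. Given a *budget* $b\in\mathbb N^k$, an architecture is *feasible* if $c(x)\le b$. The case $c=0$ is search without a budget. Let $S\le\infty$ be the supremum of the number of blocks over all feasible architectures.

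### 2.2 ENAS Algorithm

We use the (1+1)-ENAS algorithm of Lv et al. [2024], with infeasible offspring discarded.

1. **Initialization.** Start from a feasible architecture. Lv et al. draw each count independently and uniformly from $[0..s]$. Our upper bounds hold for every feasible start.
2. **Mutation.** Draw an integer $K\ge1$ and apply $K$ independent operations to the parent. With probability $1/3$ each, an operation adds a block, removes a block, or modifies a block into another type. The types are chosen uniformly. Removing or modifying an absent type has no effect.
3. **Selection.** The result of the $K$ operations replaces the parent if it is feasible and at least as fit.

*Local mutation* has $K=1$, and *global mutation* has $K-1\sim\mathrm{Pois}(1)$. In general, a mutation operator is a fixed distribution of $K$. It is *unbounded* if its support is infinite.

**Lemma 1.** *For every unbounded operator and every $L\ge2$, there is $p(L)>0$ such that mutation turns $x$ into $y$ with probability at least $p(L)$ whenever $x,y\in\mathbb N^d$ and $\|y-x\|_1\le L$. For global mutation one can take $p(L)=(3d)^{-L}/(e\,L!)$.*

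*Proof.* A sequence of $j=\|y-x\|_1$ additions and removals leads from $x$ to $y$, and each has probability $1/(3d)$. For global mutation use $K=j$, or an addition followed by its removal if $j=0$.

For a general operator, fix a value $K_0\ge L+2$ in the support. Pad the sequence to length $K_0$ with add–remove pairs and add–modify–remove triples. Every operation has probability at least $1/(3d^2)$. ∎

## 3 Constructing Analyzable Problem Classes

We fix only the way in which blocks act on the input space, and leave the data arbitrary. The fitness then has no closed form. We replace the closed form by an exchange property, from which we derive a partition of the solution space.

### 3.1 Problem Definition

**Definition 1 (Regional and separable problems).** A *regional problem* consists of a distribution of labeled inputs, a partition of the input space into $n$ *regions*, an *overlap graph* $G$ on the regions, and a *capacity* $1\le\Delta\le\infty$.

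A *network* $\theta=(\theta_1,\dots,\theta_n)$ places in each region $r$ a collection $\theta_r$ of at most $\Delta$ blocks, together with their parameters. The collections can be chosen independently. Let $N[r]$ consist of $r$ and its neighbors in $G$. The prediction on region $r$ is given by an arbitrary fixed rule that depends only on the input and on the collections $\theta_{r'}$ with $r'\in N[r]$.

The problem is *separable* if $G$ has no edges and $\Delta<\infty$.

The input dimension, the number of classes and the label noise are unrestricted. The distribution may also be the empirical distribution of a finite sample. Here are three examples.

*Aligned sector networks.* Divide the unit disc into $n$ equal sectors, and cut each by its chord into a triangle and a segment. With the aligned angles used by Lv et al. [2024] to derive their fitness formula, an A-, B- or C-type block covers the segment, the whole, or the triangle of one sector, respectively. A second block of the same type in a sector adds nothing. Hence *every* labeled distribution on the disc gives a separable problem with $\Delta=3$.

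UNIFORM is the case where $4\mid n$ and the inputs are uniform. The positive part of sector $r$ is its triangle if $r\equiv1\pmod 4$, the whole sector if $r\equiv3\pmod4$, and its segment if $r$ is even.

*Mixtures of experts.* A fixed router sends each input to one of $n$ experts, each a network of at most $\Delta$ blocks. This problem is separable.

*Sector networks with free angles.* Keep the three block shapes, but let training rotate them by arbitrary angles. Assign each block to the sector containing its axis. It can affect only that sector and the two adjacent ones. Thus $G$ is a cycle and $\Delta=\infty$.

### 3.2 Fitness Function and Exchange Property

Let $\mu_r$ be the probability of region $r$. Let $v_r(\theta)\in[0,\mu_r]$ be the probability that an example lies in $r$ and is classified correctly. As in [Lv et al., 2024; 2025], fitness is accuracy after optimal training:

$$f(x)=\max\Big\{\sum_{r=1}^n v_r(\theta):\ \theta\text{ uses at most }x_i\text{ blocks of each type }i\Big\}.$$

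We assume that the maxima over parameters are attained. Training may switch a block off. Such an *idle* block still counts toward the budget. Write $f^*$ for the best feasible fitness, and $g(x)=f^*-f(x)$ for the *gap* of $x$.

For a separable problem, call $a\in\mathbb N^d$ with $\|a\|_1\le\Delta$ a *bundle*. Let $v_r(a)$ be the best value of $v_r$ when $\theta_r$ has block counts $a$. Then

$$f(x)=\max\Big\{\sum_{r=1}^n v_r(a_r):\ a_1,\dots,a_n\text{ are bundles},\ \sum_r a_r\le x\Big\}.\tag{1}$$

We treat the $v_r(a)$ as arbitrary real numbers. In particular, we assume no diminishing returns.

The Steinitz lemma states that vectors in $[-w,w]^k$ with sum zero can be ordered so that all partial sums lie in $[-kw,kw]^k$ [Grinberg and Sevast'yanov, 1980]. It has the following standard consequence.

**Lemma 2.** *Let $x,x^*$ be feasible and let $w\ge1$ be an integer. Suppose that $x-x^*=\sum_{i\in I}u_i$, where $u_i\in\mathbb Z^d$ and $\|c(u_i)\|_\infty\le w$. Then $I$ can be partitioned into groups $J$ of size at most $(2kw+1)^k$ such that each sum $u_J=\sum_{i\in J}u_i$ satisfies*

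$$c(x-u_J)\le b\qquad\text{and}\qquad c(x^*+u_J)\le b.$$

*Proof.* For each resource $j$, append to the vectors $c(u_i)$ exactly $(b-c(x))_j$ copies of the unit vector $e_j$ and $(b-c(x^*))_j$ copies of $-e_j$. The resulting family sums to zero.

If it has more than $(2kw+1)^k$ members, two nonempty partial sums in a Steinitz order coincide. The family then splits into two smaller zero-sum families. Repeat until all families have at most $(2kw+1)^k$ members.

Let $J$ be the set of indices from $I$ in one final family. Then $c(u_J)=z^*-z$, where $0\le z\le b-c(x)$ and $0\le z^*\le b-c(x^*)$ count its appended vectors. Both inequalities follow. ∎

### 3.3 Solution Space Partition

For a separable problem, Lemma 2 yields a short move that closes a $1/n$ fraction of the gap. This alone gives a runtime of order $n\log(1/g_{\min})$, where $g_{\min}$ is the smallest positive gap. The data can make $g_{\min}$ arbitrarily small. The next lemma removes this dependence.

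**Lemma 3.** *Consider a separable problem, and put $R=(2kW\Delta+1)^k$ and $L=2\Delta R$. There are numbers $0=\sigma_0\le\sigma_1\le\dots\le\sigma_M$ with the following properties.*

1. *$M\le\kappa\min\{n,S\}$. Here $\kappa$ depends only on $d,\Delta,k,W$, and is polynomial in $d$ for fixed $\Delta,k,W$.*
2. *Every feasible $x$ has $g(x)\le\sigma_M$.*
3. *If $x$ is feasible and $\sigma_{j-1}<g(x)\le\sigma_j$, then some feasible $y$ has $\|y-x\|_1\le L$ and $g(y)\le\sigma_{j-1}$.*

Let $\chi_0$ be the set of optimal architectures, and let $\chi_j$ be the set of feasible $x$ with $\sigma_{j-1}<g(x)\le\sigma_j$. We call $j$ the *level* of $x\in\chi_j$. Selection never increases the level.

The idea of the proof is to construct one list of $O(n)$ nonnegative numbers, called *tokens*. Every gap will be a sum of tokens, any one of which can be recovered by a short move. The losses of individual regions cannot serve as tokens, because a region with more than its optimal share of the budget can have a negative loss. We show that all such cancellation is captured by a constant number of patterns.

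*Proof of Lemma 3.* Fix bundles $a_1^*,\dots,a_n^*$ attaining $f^*$. Costs are nonnegative, so $x^*=\sum_r a_r^*$ is feasible.

**Step 1: Marking regions.** Say that region $r$ *admits* a nonzero vector $u$ if $a_r^*+u$ is a bundle. Its *loss* is then

$$\ell_r(u)=v_r(a_r^*)-v_r(a_r^*+u).$$

There are at most $(d+1)^\Delta$ bundles, so at most $Q=(d+1)^{2\Delta}$ vectors are admitted by some region. For each such $u$, mark the $R$ regions that admit it with the smallest losses, or all admitting regions if there are fewer than $R$. A region is *marked* if it is marked for some $u$. At most $QR$ regions are marked.

If an unmarked region admits $u$, let $m(u)$ be the minimum of $\ell_r(u)$ over the unmarked regions admitting $u$. By construction,

$$\text{at least $R$ marked regions admit $u$ with loss at most $m(u)$.}\tag{2}$$

**Step 2: Defining the tokens.** We use two kinds of *symbols*:

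- a pair $(r,u)$, where $r$ is marked and admits $u$, has value $\ell_r(u)$;
- a vector $u$ admitted by an unmarked region has value $m(u)$.

A *pattern* is a multiset of at most $R$ symbols, and its value is the sum of their values. There are at most $\Gamma=(Q^2R+Q+1)^R$ patterns. The token list contains

- the number $\ell_r(u)-m(u)$, for each unmarked $r$ and each $u$ that it admits;
- $n$ copies of the value of each pattern whose value is nonnegative.

All tokens are nonnegative, and there are $M\le(Q+\Gamma)n$ of them. Sort them as $t_1\le\dots\le t_M$, and put $\sigma_j=t_1+\dots+t_j$.

**Step 3: Splitting the gap.** Let $x$ be feasible, with bundles $a_r$ attaining (1). Then $x-x^*$ is the sum of the nonzero vectors $u_r=a_r-a_r^*$ and of one unit vector for each idle block. Lemma 2 with $w=W\Delta$ divides these vectors into groups of size at most $R$.

For a group $J$, let $\ell(J)$ be the sum of $\ell_r(u_r)$ over its regions. Then

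$$g(x)=\sum_J\ell(J).\tag{3}$$

Reset the regions of $J$ to $a_r^*$ and remove the idle blocks of $J$. This shows that $y_J=x-u_J$ lies in $\mathbb N^d$. It is feasible by Lemma 2, and

$$\|y_J-x\|_1\le L,\qquad g(y_J)\le g(x)-\ell(J).\tag{4}$$

**Step 4: Expressing each group by tokens.** The pattern of $J$ contains $(r,u_r)$ for each marked region of $J$, and $u_r$ for each unmarked one. If $\beta(J)$ is its value, then

$$\ell(J)=\beta(J)+\sum_{r\in J\text{ unmarked}}\big(\ell_r(u_r)-m(u_r)\big).\tag{5}$$

We claim that $\beta(J)\ge0$. Replace the unmarked regions $r$ of $J$, one at a time, by marked regions that admit $u_r$ with loss at most $m(u_r)$. At each step the group has at most $R-1$ other regions. By (2), we can therefore keep all its regions distinct.

Add the vectors $u_r$ to the optimal bundles of these distinct regions. The resulting network uses at most $x^*+u_J$, so it respects the budget by Lemma 2. Its accuracy is at least $f^*-\beta(J)$. Optimality of $f^*$ proves the claim.

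At most $n$ groups contain a region, and the others have $\ell(J)=0$. Each group containing a region can thus use its own copy of the token $\beta(J)$. By (3) and (5), $g(x)$ is a sum of tokens with distinct indices. This proves property 2.

**Step 5: Leaving a level.** Suppose that $\sigma_{j-1}<g(x)\le\sigma_j$. The first $j-1$ tokens sum to less than $g(x)$, so some token of index at least $j$ is used. All terms of (5) are nonnegative, so the group $J$ using this token has $\ell(J)\ge t_j$. By (4),

$$g(y_J)\le\sigma_j-t_j=\sigma_{j-1}.$$

This proves property 3.

**Step 6: Small budgets.** If $S<n$, we first reduce the number of regions. For each nonzero bundle $a$, keep the $S$ regions with the largest values of $v_r(a)-v_r(0)$.

A network within the budget has at most $S$ nonempty regions. If it places $a$ in a region that was not kept, one of the regions kept for $a$ is empty. Moving $a$ there does not lower the accuracy. On feasible architectures, $f$ therefore equals a constant plus a function of the form (1) with at most $QS$ regions. Applying Steps 1–5 to that function gives property 1 with $\kappa=Q(Q+\Gamma)$. ∎

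## 4 Runtime Analysis

Let $T$ be the number of generations until the current architecture is optimal. Unless stated otherwise, the constants in upper bounds depend only on $d,\Delta,k,W$ and the mutation operator. They do not depend on the distribution, the budget or the starting point.

### 4.1 Local Mutation

Theorems 1 and 2 show that the efficiency of local mutation on UNIFORM extends to all separable problems, but relies on blocks being free.

**Theorem 1.** *Without a budget, the (1+1)-ENAS algorithm with local mutation has $\mathbb E[T]=O(n)$ on every separable problem.*

**Theorem 2.** *Consider UNIFORM with the neuron budget $n_A+2n_B+3n_C\le n/2$. Initialize with $s=\lfloor n/12\rfloor$, so that the start is feasible. With local mutation, $T=\infty$ with probability $1-O(n^{-1/3})$. For large $n$, with probability at least $1/2$, the gap stays at least $1/50-o(1)$ forever.*

Without a budget, any short move can be imitated by single additions. With a budget, blocks of little value occupy resources that no single operation can release without lowering the fitness.

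*Proof of Theorem 1.* Let $x$ be non-optimal, and take $y$ from Lemma 3. Their componentwise maximum is reached from $x$ by at most $L$ additions. Since $f$ is nondecreasing, all these additions are accepted, and the result is at least as fit as $y$. Each period of $L$ generations thus lowers the level with probability at least $(3d)^{-L}$. Hence $\mathbb E[T]\le L(3d)^LM=O(n)$. ∎

*Proof of Theorem 2.* A triangle has probability $\alpha=\sin(2\pi/n)/(2\pi)$, and a segment has probability $\gamma=1/n-\alpha=O(n^{-3})$. An A-, B- or C-type block gains at most $\gamma$, $\alpha+\gamma$ or $\alpha$, respectively. Feasibility gives $n_A\le n/2$ and $n_B,n_C\le n/4$, so all these gains are attained simultaneously:

$$f(x)=f(0)+\gamma n_A+\frac{n_B}{n}+\alpha n_C.$$

Using $\alpha\le1/n$ and $n_B+n_C\le(n/2-n_A-n_C)/2$, we obtain

$$f(0,n/4,0)-f(x)\ \ge\ n_A\Big(\frac1{2n}-\gamma\Big)+\frac{n_C}{2n}.\tag{6}$$

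For large $n$, the unique optimum is therefore $(0,n/4,0)$.

The only changes that can be accepted are additions and the modifications A→B, A→C and C→B. Each raises $n_A+3n_B+2n_C$ by at least one. This quantity is at most $3n/4$, so the architecture changes at most $3n/4$ times.

The count $n_A$ decreases only through A→B or A→C. Together these have probability $1/9$, and each needs at least one unused neuron. Whenever a neuron is unused, adding an A-type block is accepted, and this also has probability $1/9$. Observed at successive changes, and held constant after the last one, $n_A$ is thus a submartingale with steps in $\{-1,0,1\}$.

By the maximal form of Azuma's inequality, with probability $1-e^{-\Omega(n^{1/3})}$ the count $n_A$ never falls $n^{2/3}$ below its initial value. That value exceeds $n^{2/3}$ with probability $1-O(n^{-1/3})$. It exceeds $n/25+n^{2/3}$ with probability $13/25-o(1)$. Both claims now follow from (6). ∎

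### 4.2 Global Mutation

Theorem 3 is our main result. Together with Theorem 4, it determines which mutation operators solve all separable problems under budgets.

**Theorem 3.** *On every separable problem and under every budget, the (1+1)-ENAS algorithm with global mutation, or with any other unbounded operator, has*

$$\mathbb E[T]=O(\min\{n,S\}).$$

*For global mutation and fixed $\Delta,k,W$, the hidden constant is polynomial in $d$. On the instance of Theorem 2, global mutation has $\mathbb E[T]=\Theta(n)$.*

**Theorem 4.** *Suppose that $K\le K_0$ always. On UNIFORM with costs $(1,K_0+1,K_0+1)$ and budget $n/2$, the algorithm started at $(n/2,0,0)$ never moves. Its gap is at least $1/(2K_0+2)-o(1)$.*

The upper bound follows by applying the fitness-level method [Wegener, 2003] to the partition of Section 3.3.

*Proof of Theorem 3.* By Lemmas 1 and 3, every generation before $T$ lowers the level with probability at least $p(L)$. The level never increases, so

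$$\mathbb E[T]\le\frac{M}{p(L)}\le\frac{\kappa}{p(L)}\min\{n,S\}.$$

The number $L$ does not depend on $d$. For global mutation, both $\kappa$ and $1/p(L)$ are therefore polynomial in $d$.

On the instance of Theorem 2, $n_B$ must rise from at most $n/12$ to $n/4$. This takes at least $n/6$ operations. Since $\mathbb E[K]=2$, Wald's identity gives $\mathbb E[T]\ge n/12$. ∎

*Proof of Theorem 4.* Every offspring has at least $n/2-K_0$ A-type blocks, so it is infeasible if it contains a block of another type. An offspring with only A-type blocks is infeasible, equal to the parent, or less fit. The parent has fitness $f(0)+o(1)$. In contrast, $\lfloor n/(2K_0+2)\rfloor$ B-type blocks are feasible and have fitness $f(0)+1/(2K_0+2)-o(1)$. ∎

With unit costs there are $\binom{S+d}{d}$ feasible architectures. Theorem 3 thus gives a polynomial runtime even when $d$ grows with $S$ and the search space is exponentially large. A strong dependence on $W$ is unavoidable. On the instance of Theorem 4, where $W=K_0+1$, global mutation waits at least $1/\Pr(K>K_0)\ge(W-1)!$ generations in expectation.

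The proof also applies to other algorithms.

- An elitist algorithm with a population or crossover needs at most $M/(q\,p(L))$ expected generations, provided that each generation mutates a best individual with probability at least $q$.
- Steps 3–5 of Lemma 3 do not need the bundles of the parent to be optimal, if the gap is measured for its actual network. The bound $O(n)$ therefore holds when an offspring inherits its parent's network and training only refits the best choice of at most $R$ regions. Each region must still be fitted optimally for its bundle.

Lv et al. [2024] left finite training sets open, because the fitness then depends on an unknown sample. Theorem 3 settles the case where fitness is measured on a fixed sample.

**Corollary 1.** *Consider aligned sector networks, any labeled distribution on the disc, and any budget. Let the fitness be the training accuracy on at least $2\varepsilon^{-2}(n\ln4+\ln(2/\eta))$ independent examples. Global mutation maximizes this fitness in $O(n)$ expected generations, uniformly in the sample and its size. With probability at least $1-\eta$, the true accuracy of the resulting network is within $\varepsilon$ of the best possible under the budget.*

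*Proof.* Apply Theorem 3 to the empirical distribution. The networks realize at most $4^n$ classifiers. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ each has training accuracy within $\varepsilon/2$ of its true accuracy. ∎

The partition also handles multi-objective search, in the style of Laumanns et al. [2004]. Take one resource with positive costs, and keep an archive that initially contains the empty architecture. Each generation applies global mutation to a uniformly chosen member. An offspring of cost at most $b$ is inserted unless some member is at least as good in both cost and fitness. The members that it dominates are then deleted.

**Corollary 2.** *On every separable problem, the archive covers the whole accuracy–cost Pareto front up to cost $b\ge1$ after $O(b^2)$ expected generations.*

*Proof.* The archive has at most $b+1$ members. For each $b'\in[0..b]$, Lemma 3 with budget $b'$ gives at most $\kappa b$ non-optimal levels. The level of the fittest member of cost at most $b'$ never increases. While positive, it decreases with probability at least $p(L)/(b+1)$ in each generation.

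By a Chernoff bound, this level is still positive after

$$\big\lceil 8(b+1)(\kappa b+\ln(2b+2))/p(L)\big\rceil=O(b^2)$$

generations with probability at most $1/(2b+2)$. Each such period therefore solves all $b+1$ budgets with probability at least $1/2$, whatever the archive at its start. ∎

### 4.3 Overlapping Regions

We now allow $G$ to have edges, and assume $1\le S<\infty$. The relevant property of $G$ is the following one, due to Elek and Timár [2011].

**Definition 2.** A class $\mathcal G$ of graphs of maximum degree at most $h$ is *weighted hyperfinite* if for every $\delta>0$ there is $L_0$ with the following property. For every $G\in\mathcal G$ and all nonnegative vertex weights, one can delete vertices carrying at most a $\delta$ fraction of the weight so that every remaining component has at most $L_0$ vertices.

Cycles and grids of any fixed dimension, with or without diagonal edges, are weighted hyperfinite. One deletes equally spaced vertices or hyperplanes at a random offset, as in the shifting technique of Hochbaum and Maass [1985]. Theorems 5 and 6 show that this property is exactly what excludes bad local optima of large radius.

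**Theorem 5.** *Let $\mathcal G$ be weighted hyperfinite, and consider regional problems with $G\in\mathcal G$. Assume either (a) $\Delta<\infty$, or (b) $\Delta=\infty$ and $\mu_r\le\rho/S$ for all $r$. For every $\varepsilon\in(0,1)$ there is $L$, depending only on $\varepsilon,\mathcal G,k,W$ and on $\Delta$ or $\rho$, with the following property. For every feasible $x$ with $g(x)\ge\varepsilon$, some feasible $y$ satisfies*

$$\|y-x\|_1\le L,\qquad f(y)\ge f(x)+\frac{\varepsilon}{4S}.$$

*Consequently, global mutation reaches gap less than $\varepsilon$ in at most $\lceil4S/\varepsilon\rceil/p(L)$ expected generations. This bound is linear in $S$ and polynomial in $d$.*

**Theorem 6.** *Let $\mathcal G$ be a bounded-degree class that is not weighted hyperfinite. There is $\varepsilon>0$ such that, for every $L$, some regional problem with $G\in\mathcal G$, $d=2$, $\Delta=1$ and unit costs has a feasible architecture $x$ with the following properties. Its gap is at least $\varepsilon$, and it is strictly fitter than every other feasible architecture within distance $L$. Global mutation needs at least $L!$ expected generations to leave it.*

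Case (a) of Theorem 5 makes no assumption on the data. Case (b) covers sector networks with free angles and $S=O(n)$, for every labeling of the disc and every input distribution of bounded density.

To prove Theorem 5, we cut $G$ into small components and copy an optimal network onto a few of them at a time. The proof of Theorem 6 is in the Appendix.

*Proof of Theorem 5.* Let $\theta$ attain $f(x)$. Let $\theta^*$ be an optimal network within the budget, and let $x^*$ count the blocks that it uses. In case (a), put $\Lambda=\Delta$ and $\rho=0$. Choose $\delta>0$, and in case (b) also an integer $\Lambda\ge1$, so that

$$(h+3)^2(\delta+6\rho/\Lambda)\le\varepsilon/2.$$

Apply Definition 2 with the weights $\mu(N[r])$, whose sum is at most $h+1$. We obtain a set $Z$ such that the components of $G-Z$ have at most $L_0$ regions. The regions in or adjacent to $Z$ have total probability at most $(h+1)\delta$.

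Call a region *crowded* if $\theta$ or $\theta^*$ places more than $\Lambda$ blocks in it. This can happen only in case (b). Split the change from $\theta$ to $\theta^*$ into the following *parts*.

- For each component of $G-Z$, and for each single region of $Z$, one part replaces $\theta_r$ by $\theta_r^*$ on all its uncrowded regions.
- In each crowded region, the blocks of $\theta_r$ are deleted and those of $\theta_r^*$ are inserted in *batches* of at most $\Lambda$ blocks. We use as few deletion batches and insertion batches as possible. Each batch is a part.
- Each idle block of $x$ is deleted by a part of its own.

Discard the parts that involve no block. At most $2S$ parts remain. A crowded region with $j>\Lambda$ blocks in the two networks together has at most $j/\Lambda+2\le3j/\Lambda$ batches. Hence there are at most $6S/\Lambda$ batches.

Any set of parts can be applied to $\theta$. Let $u_i$ count the blocks deleted by part $i$ minus those inserted. Then $\sum_i u_i=x-x^*$, $\|u_i\|_1\le2\Lambda L_0$ and $\|c(u_i)\|_\infty\le W\Lambda L_0$. Lemma 2 divides the parts into at most $2S$ nonempty groups. Applying a group $J$ to $\theta$ gives a network $\theta^J$ for a feasible architecture whose distance from $x$ is at most

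$$L=2\Lambda L_0(2kW\Lambda L_0+1)^k.$$

For each region put $D_r=\sum_J\big(v_r(\theta^J)-v_r(\theta)\big)$. Suppose first that $N[r]$ contains no crowded region and no region of $Z$. Then $N[r]$ lies in one component. At most one group changes it, and that group makes it agree with $\theta^*$. Thus $D_r=v_r(\theta^*)-v_r(\theta)$.

For any other region, let $q_r$ be the number of batches in $N[r]$. At most $h+1+q_r$ groups change $N[r]$. Since $0\le v_r\le\mu_r$,

$$D_r\ge v_r(\theta^*)-v_r(\theta)-(h+2+q_r)\mu_r.$$

If $q_r=0$, such a region lies in or next to $Z$. If $q_r\ge1$, then $h+2+q_r\le(h+3)q_r$. Moreover, $\sum_r q_r\le6(h+1)S/\Lambda$. The error terms therefore sum to at most

$$(h+2)(h+1)\delta+(h+3)\cdot\frac{\rho}{S}\cdot\frac{6(h+1)S}{\Lambda}\le\frac\varepsilon2.$$

The total gain over all groups is $\sum_rD_r\ge g(x)-\varepsilon/2\ge\varepsilon/2$. Some group thus gains at least $\varepsilon/(4S)$.

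By Lemma 1, such a gain occurs with probability at least $p(L)$ in every generation with gap at least $\varepsilon$. The gap never increases and is initially at most $1$, so $\lceil4S/\varepsilon\rceil$ such gains suffice. ∎

## 5 Conclusion

We have shown that a runtime analysis of ENAS does not require an explicit fitness function. On every separable classification problem, global mutation finds the best architecture within a budget in linear expected time, uniformly over the data. The equivalence of local and global mutation observed on UNIFORM breaks down under a budget, where exactly the unbounded operators solve all separable problems. For overlapping regions, weighted hyperfiniteness determines whether local optima of large radius are always nearly optimal.

The results assume bounded integer costs and optimal training, which in the separable case can be limited to a few regions at a time. Their constants are large, and we have not tried to optimize them. Random training outcomes, and blocks shared by many regions, remain to be analyzed in this setting.

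## Appendix

The proof below first extracts an expanding subgraph by a standard peeling argument (compare [Brodzki et al., 2013]), and then builds a classification problem on it.

*Proof of Theorem 6.* Let $\delta\in(0,1)$ be a value for which Definition 2 fails. Given $L\ge1$, choose $G\in\mathcal G$ and weights $\mu$ for which it fails with $L_0=L$. For vertex sets $X\subseteq V$, let $\partial_VX$ be the set of neighbors of $X$ in $V\setminus X$. We claim that some nonempty $V$ satisfies

$$\mu(\partial_VX)>\delta\,\mu(X)\qquad\text{for all }X\subseteq V\text{ with }1\le|X|\le L.\tag{7}$$

Suppose not. Start with $V$ equal to the whole vertex set. Repeatedly choose $X$ violating (7), put $\partial_VX$ into a set $Z$, and remove $X\cup\partial_VX$ from $V$. At the end, $Z$ carries at most a $\delta$ fraction of the weight, and each component of $G-Z$ lies in one of the chosen sets $X$. This contradicts the choice of $G$ and $\mu$.

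By (7), $\mu(V)>0$. Normalize $\mu$ to a probability distribution on $V$, and give all other regions probability zero. Put

$$w_1=\frac1{2(2+\delta)},\qquad w_2=(1+\delta)w_1,$$

so that $w_1+w_2=1/2$. Each region consists of a negative part of relative mass $1/2$ and two positive parts of relative masses $w_1$ and $w_2$. A block of type $i\in\{1,2\}$ fires exactly on the $i$-th positive parts. On region $r\in V$, the network predicts 1 if every region of $N[r]\cap V$ holds a block and all these blocks fire. Otherwise it predicts 0. Take $\Delta=1$, unit costs, and budget $|V|$.

Thus $v_r=\mu_r(1/2+w_i)$ if all regions of $N[r]\cap V$ hold type $i$, and $v_r=\mu_r/2$ otherwise. The architecture $x=(|V|,0)$ has fitness $1/2+w_1$. Comparison with $(0,|V|)$ gives $g(x)\ge\delta w_1\ge\delta/6$. We take $\varepsilon=\delta/6$.

Consider a feasible $y\ne x$ with $y_2\le L$, and any network for $y$. Let $X\subseteq V$ be the set of regions holding type 2. If $X$ is nonempty, then by (7) the accuracy is at most

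$$\frac12+w_2\mu(X)+w_1\big(1-\mu(X)-\mu(\partial_VX)\big)=f(x)+w_1\big(\delta\mu(X)-\mu(\partial_VX)\big)<f(x).$$

If $X$ is empty, some region of $V$ holds no block, because $y_1<|V|$. Its neighbors in $V$ have positive total probability by (7), so the accuracy is again less than $f(x)$.

Every feasible $y\ne x$ with $f(y)\ge f(x)$ therefore has $y_2>L$. Producing it requires $K>L$, which under global mutation has probability at most $1/L!$. ∎

The construction uses only (7). On a cycle of length $n\ge4$ with uniform weights, (7) holds with $\delta=2/n$ and $L=\lfloor n/2\rfloor$. Exact optimization can thus take $\lfloor n/2\rfloor!$ expected generations even on a cycle, so Theorem 5 does not extend to $\varepsilon=0$. On bounded-degree expanders, (7) holds with the same $L$ and a constant $\delta$, and the same lower bound applies to a fixed $\varepsilon>0$.
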